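\documentclass[aip,pof,onecolumn,notitlepage,amsmath,amssymb,reprint]{revtex4-1}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ex}{\mathbf{e}_x}
\newcommand{\ey}{\mathbf{e}_y}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Blowing and suction cannot stabilise an unbounded three-dimensional
falling film at large Reynolds number}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Blowing and suction through the wall suppresses the waves on a falling liquid
film in long-wave models, and in simulations at moderate Reynolds number. Here we
prove that in the Navier--Stokes equations this mechanism has a limit that no
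control design can overcome. We allow any inclination up to the vertical and any
positive surface tension. At every sufficiently large Reynolds number, the
three-dimensional film on an unbounded plane has an unstable oblique wave whose
amplitude, in the linearised equations, is unaffected by any wall-normal velocity.
The obstruction persists for classical solutions of the nonlinear free-boundary
problem: there are arbitrarily small, smooth, compactly supported disturbances
that no blowing and suction can keep small in the Sobolev norm $H^m$, $m\ge2$.
For the unbounded two-dimensional film at large Reynolds number, we show that
every memoryless, translation-invariant linear feedback of the interface height
leaves an unstable mode, whatever its gain or phase shift. Both results are
traced to an instability of the Prandtl equations located at the free surface.
The Reynolds number thresholds are explicit up to one absolute constant, which we
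do not evaluate.
\end{abstract}

\maketitle

\section{Introduction}

A uniform liquid film on a plane inclined at an angle $\theta$ is unstable to long
waves once its Reynolds number $R$ exceeds $\frac54\cot\theta$
\cite{Benjamin,Yih63}. The waves are a nuisance in coating processes, and much
effort has gone into removing them by injecting and withdrawing fluid through the
wall in response to measurements of the flow. A basic question is how far in $R$
this method can be taken.

\citet{Thompson} showed that long-wave models place no limit on it. In both the
Benney and the weighted-residual equations, suction proportional to the excess
film height stabilises all wavelengths at any $R$, provided that the gain is large
enough. Their Orr--Sommerfeld computations behaved differently. For one
inclination and capillary number, the critical Reynolds number rose with the gain
to about $50$ and then turned back. They went on to design more elaborate
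controllers for the reduced models, and listed three-dimensional (3-D) flows among
the problems left open.

Later work has made the controllers more capable and the tests more realistic.
\citet{Cimpeanu} applied proportional control in direct simulations of the
two-dimensional (2-D) Navier--Stokes equations. \citet{HolroydLQR} did the same
with linear-quadratic regulators, and subsequently treated restricted observations
\cite{HolroydObs}. \citet{Tomlin} studied optimal control of a weakly nonlinear
3-D model. Most recently, \citet{Holroyd3D} stabilised simulations of the 3-D film
up to $R=40$ with an $8\times8$ array of actuators; stabilisation was lost by
$R=60$, which they suggest may reflect the number of actuators. Computations of
this kind cannot decide whether a failure belongs to the controller or to the
actuation mechanism. For channel flow there are rigorous linear designs that work
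at every Reynolds number \cite{Vazquez,Krstic}, using both the tangential and the
normal wall velocity. As far as we know, no obstruction to stabilising the
Navier--Stokes film by unrestricted blowing and suction has been identified.

The relevant test is that of Fattorini and Hautus \cite{Fattorini,Badra}, which
for a translation-invariant system is applied at each wavevector \cite{Bamieh}. In
our setting it fails if an unstable adjoint eigenfunction exerts no normal stress
on the wall. Failures of such tests are known for decaying Stokes modes in special
geometries \cite{LionsZuazua}, and are usually regarded as exceptional. We show
that for the 3-D film the test fails at \emph{every} sufficiently large Reynolds
number.

Two known ideas enter the proof. The first is Squire's transformation, extended to
free surfaces by \citet{Yih55}, which relates an oblique wave to a 2-D wave at
other parameter values. The second is the instability of the Prandtl equations at
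a nondegenerate critical point of the velocity profile. This was found by
\citet{Cowley} and established rigorously by \citet{GVD}. Its eigenvalue was
computed exactly by \citet{DeAnna}, who reduced the problem to the harmonic
oscillator and whose complex scaling we adopt. The velocity profile of a falling
film has such a critical point at its free surface. Our main observation is that
the associated wave decouples exactly from the wall for one complex value of the
restoring force of gravity and capillarity. This value spirals into the origin as
inertia increases, so it is real and positive infinitely often, and the direction
of the wave can be chosen to realise it.

The equations are set out in Sec.~\ref{sec:eq}, for $0<\theta\le\pi/2$ and positive
surface tension, and the spiral is constructed in Sec.~\ref{sec:long}. In
Sec.~\ref{sec:static} we prove that at large $R$ no memoryless,
translation-invariant linear height feedback stabilises all wavelengths of the 2-D
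film (Theorem~\ref{thm:static}). In Sec.~\ref{sec:waves} we allow arbitrary blowing
and suction, and obtain an unstable uncontrollable wave on the 3-D film at every
large $R$ (Theorem~\ref{thm:wave}). In Sec.~\ref{sec:nonlinear} we deduce that the
nonlinear flow on an unbounded plane cannot be stabilised in Sobolev norms, and
that on a large finite wall some small disturbances are amplified in proportion to
the size of the wall (Theorem~\ref{thm:nonlinear}). The scope of these results is
discussed in Sec.~\ref{sec:conclusion}.

\section{Governing equations}
\label{sec:eq}

We use the scaling of \citet{Thompson}, based on the thickness and surface speed
of the uniform film. The parameters are the Reynolds number $R>0$, the capillary
number $0<C<\infty$ and the inclination $0<\theta\le\pi/2$. The coordinates $x$,
$y$ and $z$ are streamwise, wall-normal and spanwise, and the fluid occupies
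$0<y<h(x,z,t)$. The symbols $\nabla_\parallel$ and $\Delta_\parallel$ denote the
gradient and Laplacian in $(x,z)$. Dot products involve no complex conjugation.

\subsection{Navier--Stokes equations}

Let $\sT(\bV,P)=-P\sI+\nabla\bV+(\nabla\bV)^T$, $\bN=(-h_x,1,-h_z)$ and
$\kappa=\nabla_\parallel\cdot(\nabla_\parallel h/|\bN|)$. The velocity $\bV$ and
pressure $P$ satisfy
\begin{equation}
\label{NS}
\begin{gathered}
R(\bV_t+\bV\cdot\nabla\bV)=\nabla\cdot\sT(\bV,P)+2\ex-2\cot\theta\,\ey,
\qquad \nabla\cdot\bV=0,\\
\bV=F(x,z,t)\,\ey\quad\text{at }y=0,\qquad
\sT(\bV,P)\bN=\frac{\kappa}{C}\bN,\quad h_t=\bV\cdot\bN\quad\text{at }y=h .
\end{gathered}
\end{equation}
The control is the wall-normal velocity $F$. The uniform film has $h=1$, $F=0$,
$\bV=U\ex$ and $P=2(1-y)\cot\theta$, where $U=y(2-y)$. We use these formulae for
all $y$, and write
\[
h=1+\eta,\qquad \bV=U\ex+\bu,\qquad \bu=(u,v,w),\qquad P=2(1-y)\cot\theta+p .
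\]
Since $U(h)=1-\eta^2$ and $U'(h)=-2\eta$, the system \eqref{NS} becomes, without
approximation,
\begin{subequations}
\label{pert}
\begin{align}
R(\bu_t+\bV\cdot\nabla\bu+U'v\,\ex)&=\nabla\cdot\sT(\bu,p),
\qquad\nabla\cdot\bu=0,\label{pert_mom}\\
\bu&=F\ey &&\text{at }y=0,\\
\sT(\bu,p)\bN&=\Big(\frac{\kappa}{C}-2\eta\cot\theta\Big)\bN+2\eta(\ex-\eta_x\ey)
&&\text{at }y=h,\label{pert_stress}\\
\eta_t&=\bu\cdot\bN-(1-\eta^2)\eta_x &&\text{at }y=h.\label{pert_kin}
\end{align}
\end{subequations}
The linearised equations are posed in $0<y<1$. They have $U\bu_x$ in place of
$\bV\cdot\nabla\bu$, and the surface conditions
\begin{equation}
\label{lin_surface}
\sT(\bu,p)\ey=2\eta\,\ex+\big(C^{-1}\Delta_\parallel\eta-2\eta\cot\theta\big)\ey,
\qquad \eta_t+\eta_x=v\qquad\text{at }y=1 .
\end{equation}

\subsection{Normal modes}

In the linearised equations we put
$(v,\eta,F)=(ik_x\psi(y),H,\hat F)\exp(ik_xx+ik_zz+\lambda t)$ with $k_x>0$, and
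define
\begin{equation}
\label{params}
k=\sqrt{k_x^2+k_z^2},\qquad \lambda=-ik_xc,\qquad \Lambda=k_xR,\qquad
G=\frac{Rk^2}{\Lambda^2}\Big(2\cot\theta+\frac{k^2}{C}\Big).
\end{equation}
The growth rate is $\Re\lambda=\Lambda\,\Im c/R$, and $G$ measures the restoring
force at the interface relative to inertia. The wall-parallel divergence of the
momentum equation gives $k^2p=v'''-k^2v'-i\Lambda[(U-c)v'-U'v]$. Eliminating $p$
from the wall-normal momentum equation, we obtain the Orr--Sommerfeld equation
\begin{equation}
\label{OS}
(D^2-k^2)^2\psi=i\Lambda\big[(U-c)(D^2-k^2)\psi+2\psi\big],\qquad D=\dd/\!\dd y .
\end{equation}
The kinematic condition, the wall-parallel divergence of the tangential stress and
the normal stress in \eqref{lin_surface} give
\begin{equation}
\label{OS_surface}
\psi=(1-c)H,\qquad \psi''+k^2\psi=-2H,\qquad
\psi'''-[3k^2+i\Lambda(1-c)]\psi'=-i\Lambda GH\qquad\text{at }y=1,
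\end{equation}
while at the wall
\begin{equation}
\label{OS_wall}
\psi'(0)=0,\qquad ik_x\psi(0)=\hat F .
\end{equation}
The wall-normal vorticity does not enter these equations. (The term $3k^2$ is
printed with the opposite sign by \citet{Thompson}; the proof of
Theorem~\ref{thm:static} below works with either sign.)

Let $\psi_1$, $\psi_2$ and $\psi_3$ be the solutions of \eqref{OS} for which
$(\psi,\psi',\psi'',\psi''')$ at $y=1$ equals, respectively,
\begin{equation}
\label{cauchy}
\big(0,\,1,\,0,\,3k^2+i\Lambda(1-c)\big),\qquad
\big(1-c,\,0,\,-2-k^2(1-c),\,0\big),\qquad (0,0,0,-i\Lambda).
\end{equation}
They are entire functions of $(y,\Lambda,k,c)$. The solutions $(\psi,H)$ of
\eqref{OS}--\eqref{OS_surface} form the two-dimensional space
\begin{equation}
\label{general}
\psi=\psi'(1)\,\psi_1+H(\psi_2+G\psi_3),\qquad (\psi'(1),H)\in\mathbb C^2 .
\end{equation}

\subsection{Choice of controls}

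In Sec.~\ref{sec:static} we take $k_z=0$ and
\begin{equation}
\label{static}
\hat F=-\alpha(k)H,
\end{equation}
where $\alpha(k)$ is any complex number. This covers every memoryless,
translation-invariant linear feedback of the interface height, including the
schemes $F=-\alpha[h(x-\xi,t)-1]$ of \citet{Thompson}.

From Sec.~\ref{sec:waves} onwards $F$ is arbitrary. We call $(k_x,k_z,\lambda)$ an
\emph{uncontrollable wave} if every solution of \eqref{OS}--\eqref{OS_surface}
satisfies the no-slip condition $\psi'(0)=0$ automatically. By \eqref{general},
this means that
\begin{equation}
\label{unc}
\psi_1'(0)=0,\qquad \psi_2'(0)+G\psi_3'(0)=0 .
\end{equation}
In that case \eqref{OS_wall}, with $\hat F=0$ or with $\hat F$ any linear function
of $(\psi,H)$, imposes only one constraint on a two-dimensional space. Hence
$\lambda$ is an eigenvalue that feedback cannot move.

\section{The long-wave limit with strong inertia}
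\label{sec:long}

We first set $k=0$ in \eqref{OS} and \eqref{cauchy}, treating $\Lambda$ and $G$ as
independent parameters. The Benney and weighted-residual models are derived for
small $\Lambda$, whereas we shall take $\Lambda$ large.

\subsection{Reduction to a third-order equation}

Following \citet{DeAnna}, we introduce
\begin{equation}
X=\Lambda^{1/4}e^{-i\pi/8},\qquad s=X(1-y),\qquad \mu=X^2(1-c),
\end{equation}
so that $X^4=-i\Lambda$ and $U-c=(\mu-s^2)/X^2$. The interface is at $s=0$ and the
wall at $s=X$. For $\psi=f(s)$, Eq.~\eqref{OS} reads $f''''=(s^2-\mu)f''-2f$, which
integrates to
\begin{equation}
\label{third}
f'''=(s^2-\mu)f'-2sf+b .
\end{equation}
The constant $b$ represents the pressure. Let $f_0$ solve \eqref{third} with $b=0$
and $(f,f',f'')=(0,1,0)$ at $s=0$. Let $f_1$ solve it with $b=1$ and
$(f,f',f'')=(0,0,0)$ at $s=0$. Comparison with \eqref{cauchy} shows that
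\begin{equation}
\label{k0}
\psi_1=-X^{-1}f_0(s),\qquad \psi_2=U-c,\qquad \psi_3=-Xf_1(s)\qquad\text{when }k=0 .
\end{equation}
In particular $\psi_1'(0)=f_0'(X)$, $\psi_2'(0)=2$ and $\psi_3'(0)=X^2f_1'(X)$.

The Prandtl instability corresponds to $\mu=-1$ \cite{DeAnna}, and we work in the
disc $\mathcal D=\{|\mu+1|\le\frac14\}$. Since $c=1-\mu\Lambda^{-1/2}e^{i\pi/4}$,
\begin{equation}
\label{growth}
\Re\lambda=\frac{\Lambda\,\Im c}{R}\ge
\Big(\frac1{\sqrt2}-\frac14\Big)\frac{\sqrt\Lambda}{R}\ge\frac1R
\qquad\text{if }\mu\in\mathcal D\text{ and }\Lambda\ge5 .
\end{equation}
The following asymptotic formulae are proved in Appendix~\ref{app}.

\begin{lemma}
\label{lem:asym}
Let $S=s^{-(\mu+3)/2}e^{s^2/2}$. As $s\to\infty$ along the ray $\arg s=-\pi/8$,
uniformly for $\mu\in\mathcal D$,
\begin{equation}
f_b'(s)=S\,[a_b(\mu)+o(1)],\qquad sf_b(s)=S\,[a_b(\mu)+o(1)],\qquad b=0,1 .
\end{equation}
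Here $a_0$ and $a_1$ are holomorphic in a neighbourhood of $\mathcal D$, and
\begin{equation}
a_0(\mu)=-\frac{\sqrt\pi\,(\mu+1)}{2\,\Gamma\big((3-\mu)/4\big)},\qquad
a_1(-1)=\sqrt{\pi/8}.
\end{equation}
\end{lemma}

\subsection{The restoring force that decouples the wall}

The only zero of $a_0$ in $\mathcal D$ is a simple zero at $-1$. We apply
Rouch\'e's theorem to $f_0'(X)/S$ as a function of $\mu$. There is
$\Lambda_1\ge5$ such that, for $\Lambda\ge\Lambda_1$, the function $f_0'(X)$ has
exactly one zero $\mu(\Lambda)$ in $\mathcal D$. This zero is simple, satisfies
$|\mu(\Lambda)+1|<\frac18$, depends continuously on $\Lambda$, and tends to $-1$
as $\Lambda\to\infty$. Increasing $\Lambda_1$ if necessary, we also have
$f_1'(X)\ne0$ at $\mu=\mu(\Lambda)$. Both conditions \eqref{unc} then hold at $k=0$
if $G$ takes the complex value
\begin{equation}
G_0(\Lambda)=-\frac{2}{X^2f_1'(X)}
=-\frac{2X^{(\mu(\Lambda)-1)/2}e^{-X^2/2}}{\sqrt{\pi/8}+o(1)} .
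\end{equation}
For any continuous branch of the logarithm it follows that
\begin{equation}
\label{spiral}
\log G_0(\Lambda)=-(1-i)\sqrt{\Lambda/8}+O(\log\Lambda).
\end{equation}
Thus $G_0$ winds around the origin infinitely often. A physical value of $G$ is
real and positive, and the next lemma shows that a crossing of the positive axis
survives when $k$ is small but non-zero.

\begin{lemma}
\label{lem:rect}
There are a rectangle $\mathcal R=[\Lambda_-,\Lambda_+]\times[0,k_0]$, with
$5\le\Lambda_-<\Lambda_+$ and $0<k_0\le1$, and continuous functions
$\mu:\mathcal R\to\mathcal D$ and $\mathcal G:\mathcal R\to\mathbb C$, such that
\eqref{unc} holds with $c=1-\mu(\Lambda,k)/X^2$ and $G=\mathcal G(\Lambda,k)$.
Moreover
\begin{equation}
\label{signs}
\Re\mathcal G>0\ \text{ on }\mathcal R,\qquad
\Im\mathcal G(\Lambda_-,k)<0<\Im\mathcal G(\Lambda_+,k)\ \text{ for }0\le k\le k_0 .
\end{equation}
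None of these objects depends on $R$, $\theta$ or $C$.
\end{lemma}

\begin{proof}
By \eqref{spiral}, a continuous argument of $G_0$ tends to $+\infty$. Choose an
integer $j$ with $2\pi j-\pi/4>\arg G_0(\Lambda_1)$. Let $\Lambda_+$ be the first
point after $\Lambda_1$ at which the argument equals $2\pi j+\pi/4$, and let
$\Lambda_-$ be the last earlier point at which it equals $2\pi j-\pi/4$. Then
\eqref{signs} holds at $k=0$ with $\mathcal G=G_0$.

As $k\to0$, $\psi_1'(0)$ converges to $f_0'(X)$ uniformly for
$\Lambda\in[\Lambda_-,\Lambda_+]$ and $\mu\in\mathcal D$. For small $k$ it
therefore has exactly one zero $\mu(\Lambda,k)$ in $\mathcal D$, by Rouch\'e's
theorem, and this zero is continuous in $(\Lambda,k)$. By compactness, if $k_0$ is
small enough then $\psi_3'(0)\ne0$ at this zero, and
$\mathcal G=-\psi_2'(0)/\psi_3'(0)$ is continuous and satisfies \eqref{signs}.
\end{proof}

\section{Effect of height feedback on a two-dimensional film}
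\label{sec:static}

The zero $\mu(\Lambda)$ already limits what feedback of the form \eqref{static}
can achieve, because it traps a closed-loop eigenvalue in $\mathcal D$ for every
gain.

\begin{theorem}
\label{thm:static}
There is an absolute constant $K$ with the following property. If
$R\ge K\max\{1,\cot\theta,C^{-1/3}\}$, then there is a wavenumber $k>0$ such that,
for every $\alpha\in\mathbb C$, the problem \eqref{OS}--\eqref{OS_wall} with
$k_x=k$, $k_z=0$ and $\hat F=-\alpha H$ has an eigenvalue with $\Re\lambda\ge1/R$.
\end{theorem}

\begin{proof}
Put $\psi_H=\psi_2+G\psi_3$ and $a=\alpha/(ik)$. By \eqref{general}, the
eigenvalues correspond to the zeros of the entire function
\[
d(\mu)=X^2\big\{[\psi_H(0)+a]\,\psi_1'(0)-\psi_1(0)\,\psi_H'(0)\big\}.
\]
Wherever $\psi_1'(0)\ne0$, we can write $d=(\mu-\beta+\varrho)\psi_1'(0)$, where
\[
\beta=(1-a)X^2-2,\qquad
\varrho=X^2\Big[\psi_H(0)+c-\frac{\psi_1(0)\psi_H'(0)}{\psi_1'(0)}\Big]-2 .
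\]
The gain appears only in the constant $\beta$. When $k=G=0$, \eqref{k0} gives
$\varrho=2Xf_0(X)/f_0'(X)-2$. By Lemma~\ref{lem:asym}, this tends to zero as
$\Lambda\to\infty$, uniformly on the two circles $|\mu+1|=\frac18$ and
$|\mu+1|=\frac14$.

Fix $\Lambda\ge\Lambda_1$ so large that $|\varrho|<\frac1{16}$ on both circles when
$k=G=0$. The function $\psi_1'(0)$ then has no zero on either circle and one zero
inside each. These properties persist for all sufficiently small $k$ and $G$. They
therefore hold at the physical values
\[
k=\frac\Lambda R\le\frac\Lambda K,\qquad
G=\frac{2\cot\theta}{R}+\frac{\Lambda^2}{CR^3}\le\frac2K+\frac{\Lambda^2}{K^3},
\]
provided that $K$ is large enough.

Whatever the value of $\beta$, one of the two circles lies at distance at least
$\frac1{16}$ from it. On that circle,
$|d-(\mu-\beta)\psi_1'(0)|<|(\mu-\beta)\psi_1'(0)|$. By Rouch\'e's theorem $d$ has
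a zero inside the circle, and \eqref{growth} bounds its growth rate.
\end{proof}

The stable region for proportional control is thus bounded in $R$, as the
computation of \citet{Thompson} suggests. The same bound applies to displaced
observers and to nonlocal gains.

\section{Applying arbitrary controls to a three-dimensional film}
\label{sec:waves}

\subsection{Existence of uncontrollable waves}

The conditions \eqref{unc} are four real equations. For a given film there are
three real unknowns in two dimensions, namely $k$, $\Re c$ and $\Im c$. In three
dimensions the direction of the wave supplies a fourth.

\begin{theorem}
\label{thm:wave}
There is an absolute constant $K$ such that the following statements hold for all
$0<\theta\le\pi/2$ and $0<C<\infty$.
\begin{enumerate}
\item[(a)] The film has an uncontrollable wave with $k_z>0$ and
$\Re\lambda\ge1/R$ whenever
\begin{equation}
\label{hyp}
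R\ge K\max\Big\{1,\ \cot\theta,\ C^{-1/3},\ \frac1{\cot\theta+C^{-1}}\Big\}.
\end{equation}
\item[(b)] If $\cot\theta+C^{-1}\ge K$, there is at least one value of $R$ at
which the film has an uncontrollable wave with $k_z=0$ and $\Re\lambda\ge1/R$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the Poincar\'e--Miranda theorem \cite{Miranda}. It states that two
continuous real functions on a rectangle have a common zero if the first has
opposite signs on one pair of opposite sides and the second has opposite signs on
the other pair. By Lemma~\ref{lem:rect}, we may take $\Im\mathcal G$ as the first
function on $\mathcal R$. Let $G_-$ and $G_+$ be the minimum and maximum of
$\Re\mathcal G$, so that $G_->0$.

(a) As the second function we take
\[
\Xi(\Lambda,k)=\frac{Rk^2}{\Lambda^2}\Big(2\cot\theta+\frac{k^2}C\Big)
-\Re\mathcal G(\Lambda,k).
\]
If $K$ is large enough, then \eqref{hyp} gives
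\[
\Xi(\Lambda,k_0)\ge\frac{k_0^4K}{\Lambda_+^2}-G_+>0,\qquad
\Xi(\Lambda,k)\le\frac2K+\frac{\Lambda_+^2}{K^3}-G_-<0
\quad\text{if }k\le\frac\Lambda R .
\]
In particular $\Xi<0$ at $k=0$. Hence $\Im\mathcal G$ and $\Xi$ have a common zero
$(\Lambda,k)$, and it satisfies $k>\Lambda/R$. Set $k_x=\Lambda/R$ and
$k_z=(k^2-k_x^2)^{1/2}$. The number $G$ in \eqref{params} then equals
$\mathcal G(\Lambda,k)$, so \eqref{unc} holds. The growth rate is bounded below by
\eqref{growth}.

(b) We use instead the function $k(2\cot\theta+k^2/C)-\Lambda\Re\mathcal G$. It is
negative at $k=0$, and at $k=k_0$ it is at least $k_0^3K-\Lambda_+G_+$, which is
positive for large $K$. At a common zero we set $k_x=k$, $k_z=0$ and
$R=\Lambda/k$. Again $G=\mathcal G(\Lambda,k)$, and we conclude as before.
\end{proof}

We may use the same $K$ in Theorems~\ref{thm:static} and~\ref{thm:wave}. For a
given liquid and inclination, $R$ and $C$ are proportional to the cube and the
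square of the film thickness. Condition \eqref{hyp} therefore holds for all
sufficiently thick films.

\subsection{An amplitude that is independent of the control}

We now fix an uncontrollable wave and express its amplitude in physical variables.
Let $g$ be the entire solution of the adjoint problem
\begin{equation}
\label{adjoint}
(D^2-k^2)^2g=i\Lambda\big[(U-c)(D^2-k^2)g+2U'g'\big],\qquad
(g,g',g'',g''')=(0,0,1,0)\ \text{ at }y=0,
\end{equation}
and put $Z=-g'''(1)+[3k^2+i\Lambda(1-c)]g'(1)$. If $\psi$ solves \eqref{OS}, then
differentiation shows that
\[
J=g\psi'''-g'\psi''+g''\psi'-g'''\psi
-[2k^2+i\Lambda(U-c)](g\psi'-g'\psi)+i\Lambda U'g\psi
\]
is independent of $y$. If \eqref{OS_surface} also holds, the equality $J(0)=J(1)$
reads
\[
\psi'(0)=\big[g''(1)+k^2g(1)\big]\psi'(1)+\big[(1-c)Z+2g'(1)-i\Lambda Gg(1)\big]H .
\]
The left side vanishes for all values of $\psi'(1)$ and $H$, and so
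\begin{equation}
\label{adjoint_surface}
g''(1)+k^2g(1)=0,\qquad (1-c)Z+2g'(1)-i\Lambda Gg(1)=0 .
\end{equation}

For any smooth function $E(x,z)$ we define the fields
\begin{equation}
\label{test}
\bPhi=(\Phi_1,\Phi_2,\Phi_3)=\big(g'E_x,\,-g\Delta_\parallel E,\,g'E_z\big),\qquad
\Pi=\big[g'''-k^2g'-i\Lambda(U-c)g'\big]E .
\end{equation}
Since $g$, $g'$ and $g'''$ vanish at the wall, we have for every $E$ that
\begin{equation}
\label{exact}
\nabla\cdot\bPhi=0\ \text{ everywhere},\qquad
\bPhi=0\ \text{ and }\ \ey\cdot\sT(\bPhi,\Pi)\ey=0\ \text{ at }y=0 .
\end{equation}
We also define the residuals
\begin{equation}
\label{residuals}
\begin{aligned}
\br_1&=RU\bPhi_x-RU'\Phi_1\ey+\nabla\cdot\sT(\bPhi,\Pi)-\lambda R\bPhi,\\
\br_2&=\big[\sT(\bPhi,\Pi)\ey-ZE\,\ey\big]_{y=1},\\
r_3&=\big[ZE_x+2\Phi_1-2\Phi_2\cot\theta+C^{-1}\Delta_\parallel\Phi_2
-\lambda ZE\big]_{y=1}.
\end{aligned}
\end{equation}

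All three residuals vanish for the plane wave $E=E_0=\exp(-ik_xx-ik_zz)$. Indeed,
in this case $\Phi_2=k^2gE_0$ and
$\br_1=\Delta\bPhi-\nabla\Pi-i\Lambda(U-c)\bPhi$. The wall-parallel part of $\br_1$
is zero by the definition of $\Pi$, and its wall-normal part is zero by
\eqref{adjoint}, for all $y$. The wall-parallel part of $\br_2$ is
$[g''(1)+k^2g(1)]\nabla_\parallel E_0=0$, and its wall-normal part is zero by the
definition of $Z$. Finally,
$r_3=-ik_x[(1-c)Z+2g'(1)-i\Lambda Gg(1)]E_0=0$.

The amplitude that we shall follow is
\begin{equation}
\label{ell}
\ell(t)=R\int_\Omega\bu\cdot\bPhi\dd x\dd y\dd z+Z\int\eta E\dd x\dd z,
\end{equation}
where $\Omega$ is the fluid domain. Suppose that $E$ has compact support, or that
all the fields are periodic and we integrate over one cell. Both $\bu$ and $\bPhi$
are solenoidal, so Green's formula gives
\begin{equation}
\label{green}
\int_\Omega\big[\bPhi\cdot(\nabla\cdot\sT(\bu,p))
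-\bu\cdot(\nabla\cdot\sT(\bPhi,\Pi))\big]
=\int\big[\bPhi\cdot\sT(\bu,p)\bN-\bu\cdot\sT(\bPhi,\Pi)\bN\big]_{y=h}\dd x\dd z .
\end{equation}
There is no contribution from the wall, because $\bu=F\ey$ there and \eqref{exact}
holds. This is the step at which the control disappears.

For the linearised equations we take $h=1$ and $\bN=\ey$ in \eqref{green}. Using
\eqref{lin_surface} and integrating by parts in $x$ and $z$, we find
\begin{equation}
\ell'-\lambda\ell=\int_\Omega\bu\cdot\br_1-\int\bu|_{y=1}\cdot\br_2+\int\eta\,r_3 .
\end{equation}
On any periodic cell that accommodates $E_0$, the choice $E=E_0$ now gives
\begin{equation}
\label{linear_growth}
\ell(t)=e^{\lambda t}\ell(0)
\end{equation}
for every smooth solution of the linearised equations and every control $F$.

\section{Nonlinear behaviour under arbitrary controls}
\label{sec:nonlinear}

Equation \eqref{linear_growth} concerns a single wavevector in a linear problem.
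It remains to show that the obstruction affects localised disturbances, and that
nonlinear interactions cannot remove it. We do so by replacing $E_0$ with a wave
packet.

Let $Q_n=(-n,n)^2$, and let $\Omega(t)$ now denote the fluid lying above
$(x,z)\in Q_n$. A \emph{classical solution over $Q_n$} is a solution of \eqref{NS}
in this region for which $\bV$ and $h$ are $C^2$ in space and $C^1$ in time, and
$P$ is $C^1$ in space, with these derivatives continuous up to the boundary. We
impose no further condition on $F$, and no condition on the lateral boundary. The
region may therefore be part of an unbounded plane, a periodic cell, or a finite
wall with an inlet and an outlet. We measure the disturbance by
\begin{equation}
\mathcal N(t)=\|\bu\|_{H^1(\Omega(t))}+\|\eta\|_{H^1(Q_n)} .
\end{equation}

\begin{theorem}
\label{thm:nonlinear}
Suppose that the film has an uncontrollable wave with $\gamma=\Re\lambda>0$, as it
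does whenever \eqref{hyp} holds. There is a constant $B>1$, depending only on $R$,
$\theta$, $C$ and the wave, with the following property. Let
\[
0<\epsilon\le M,\qquad n\ge\frac{B(M+M^2)}{\epsilon},\qquad
T=\frac1\gamma\log\frac{BM}{\epsilon}.
\]
Then there is a real, smooth, solenoidal field $\bu_0$, compactly supported in
$\{(x,z)\in Q_n,\ 0<y<1\}$ and with $\|\bu_0\|_{H^1}\le\epsilon$, such that no
classical solution over $Q_n$ with $\bu=\bu_0$ and $\eta=0$ at $t=0$, for any
control $F$, satisfies
\begin{equation}
\label{bounded}
\tfrac12\le h\le2\quad\text{and}\quad\mathcal N(t)\le M
\qquad\text{for all }0\le t\le T .
\end{equation}
Moreover $\|\bu_0\|_{H^m}\le B_m\epsilon$ for every $m$, with $B_m$ independent of
$\epsilon$, $M$ and $n$.
\end{theorem}

\begin{proof}
Fix a real, non-zero $\chi\in C_c^\infty(Q_1)$, and take $E=\chi(x/n,z/n)E_0$ in
\eqref{test}, \eqref{residuals} and \eqref{ell}. Note that $n\ge B$. All constants
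below are independent of $B$, $n$, $\epsilon$, $M$ and $F$.

\emph{Step 1: size of the residuals.} Each derivative of $E$, $\bPhi$ and $\Pi$ is
bounded for $0\le y\le2$, uniformly in $n$. Each residual is obtained by applying
to $E$ a differential operator in $(x,z)$ whose coefficients depend only on $y$
and which annihilates $E_0$. Every term that survives thus contains a derivative
of $\chi(x/n,z/n)$ of some order $j\ge1$, and such a derivative has $L^2$ norm
$O(n^{1-j})$. Hence
\begin{equation}
\label{res_bound}
\|\br_1\|_{L^2(0<y<2)}+\|\br_2\|_{L^2}+\|r_3\|_{L^2}=O(1),\qquad
\|\bPhi\|_{L^2(0<y<2)}+\|E\|_{L^2}=O(n).
\end{equation}

\emph{Step 2: evolution of the amplitude.} Consider a classical solution with
$\frac12\le h\le2$. The free surface moves with the solenoidal field $\bV$, and
$\bPhi$ vanishes on the rest of the boundary. The transport theorem and
\eqref{pert_mom} therefore give
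\[
R\frac{\mathrm d}{\mathrm dt}\int_\Omega\bu\cdot\bPhi
=\int_\Omega\bPhi\cdot\big[\nabla\cdot\sT(\bu,p)-RU'v\,\ex\big]
+R\int_\Omega\bu\cdot\big(U\bPhi_x+\bu\cdot\nabla\bPhi\big).
\]
Using \eqref{green}, \eqref{pert_stress} and \eqref{pert_kin}, we obtain the exact
identity
\begin{equation}
\label{identity}
\ell'-\lambda\ell=\int_\Omega\bu\cdot\br_1
+R\int_\Omega\bu\cdot(\bu\cdot\nabla\bPhi)
-\int_{Q_n}\Big[\bu\cdot\big(\sT(\bPhi,\Pi)-ZE\,\sI\big)\bN\Big]_{y=h}+\mathcal I,
\end{equation}
where
\[
\mathcal I=\int_{Q_n}\Big[\Big(\frac\kappa C-2\eta\cot\theta\Big)\bPhi\cdot\bN
+2\eta(\Phi_1-\eta_x\Phi_2)\Big]_{y=h}
-Z\int_{Q_n}\big[(1-\eta^2)\eta_x+\lambda\eta\big]E .
\]

The first two terms on the right of \eqref{identity} are $O(\mathcal N)$ and
$O(\mathcal N^2)$. In the third term,
\[
\big[(\sT(\bPhi,\Pi)-ZE\,\sI)\bN\big]_{y=h}=\br_2+O(|\eta|+|\nabla_\parallel\eta|).
\]
The identity $h\,|\bu|^2_{y=h}=\int_0^h\partial_y(y|\bu|^2)\dd y$ shows that
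$\bu|_{y=h}$ has norm $O(\mathcal N)$ in $L^2(Q_n)$. The third term is therefore
$O(\mathcal N+\mathcal N^2)$.

To handle the curvature in $\mathcal I$ we use the divergence theorem on the
surface $y=h$. Since $\nabla\cdot\bPhi=0$, it gives
\begin{equation}
\label{curvature}
\int_{Q_n}\kappa\,[\bPhi\cdot\bN]_{y=h}
=\int_{Q_n}\frac{[\bN\cdot(\bN\cdot\nabla\bPhi)]_{y=h}}{|\bN|}.
\end{equation}
With $\bPhi_\parallel=(\Phi_1,\Phi_3)$, the integrand on the right equals
\[
\Big[\partial_y\Phi_2+\eta\,\partial_y^2\Phi_2
-\nabla_\parallel\eta\cdot(\nabla_\parallel\Phi_2+\partial_y\bPhi_\parallel)\Big]_{y=1}
+O(\eta^2+|\nabla_\parallel\eta|^2).
\]
This follows from Taylor's theorem where $|\nabla_\parallel\eta|\le1$, and it holds
elsewhere because every term is then $O(|\nabla_\parallel\eta|)$. The first term in
the bracket is $-g'(1)\Delta_\parallel E$, whose integral is zero. Integrating the
third by parts and using $\nabla\cdot\bPhi=0$, we see that \eqref{curvature} equals
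$\int\eta\,\Delta_\parallel\Phi_2|_{y=1}+O(\mathcal N^2)$. In the remaining terms of
$\mathcal I$ we expand about $y=1$, use $|\eta|\le1$, and integrate $\eta_xE$ by
parts. The result is $\mathcal I=\int\eta\,r_3+O(\mathcal N^2)$. Together with
\eqref{res_bound}, this proves that there are constants $A_1$ and $A_2$ with
\begin{equation}
\label{ode}
|\ell'-\lambda\ell|\le A_1(\mathcal N+\mathcal N^2),\qquad |\ell|\le A_2\,n\,\mathcal N .
\end{equation}

\emph{Step 3: the initial disturbance.} The function $g''-k^2g$ equals $1$ at the
wall, so there is a real $\varphi\in C_c^\infty(0,1)$ with
$\int_0^1\varphi(g''-k^2g)\dd y\ne0$. The field
$\bPsi=(\varphi'\bar E_x,-\varphi\Delta_\parallel\bar E,\varphi'\bar E_z)$ is
solenoidal, and $\|\bPsi\|_{H^m}=O(n)$ for each $m$. Furthermore
\[
\int\bPsi\cdot\bPhi
=\|\nabla_\parallel E\|_{L^2}^2\int_0^1\varphi'g'\dd y
+\|\Delta_\parallel E\|_{L^2}^2\int_0^1\varphi g\dd y
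=-n^2k^2\|\chi\|_{L^2}^2\int_0^1\varphi(g''-k^2g)\dd y+O(n).
\]
At least one of $\Re\bPsi$ and $\Im\bPsi$ has a pairing with $\bPhi$ of at least
half this modulus. Let $\bu_0$ be that field multiplied by $\epsilon/n$ and by a
small fixed constant. If $B$, and hence $n$, is large enough, then $\bu_0$ obeys
the stated bounds, and $|\ell(0)|\ge\delta\epsilon n$ for a constant $\delta>0$.

\emph{Step 4: conclusion.} Suppose that \eqref{bounded} holds. If
$B\ge2A_1/(\gamma\delta)$, the first inequality in \eqref{ode} gives
\[
|\ell(T)|\ge e^{\gamma T}\Big(\delta\epsilon n-\frac{A_1(M+M^2)}{\gamma}\Big)
\ge\frac{BM}{\epsilon}\cdot\frac{\delta\epsilon n}{2}=\frac{B\delta}{2}\,nM .
\]
This contradicts the second inequality in \eqref{ode} once $B>2A_2/\delta$.
\end{proof}

On an unbounded plane every value of $n$ is available, so $\epsilon$ can be made
arbitrarily small with $M$ fixed. A disturbance $(\bu,\eta)$ that stays
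sufficiently small in $H^m$, for some $m\ge2$, satisfies \eqref{bounded}. Under
\eqref{hyp}, therefore, no blowing and suction makes the uniform film Lyapunov
stable in $H^m$ within the class of classical solutions. This includes open-loop
controls chosen with exact knowledge of the initial state.

On a finite wall or periodic cell that contains $Q_n$ with $n\ge2B$, we may take
any $M\le1$ and $\epsilon=2BM/n$. There are then arbitrarily small disturbances
that are amplified by a factor of more than $n/(2B)$ under every control, unless
the solution first ceases to be classical or the thickness leaves $[\frac12,2]$.

\section{Conclusion}
\label{sec:conclusion}

We have shown that wall-normal blowing and suction can stabilise an unbounded 3-D
falling film, in Sobolev norms, only over a bounded range of Reynolds numbers.
Above the threshold \eqref{hyp}, the failure cannot be repaired by more actuators,
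more sensors or a better algorithm. In two dimensions we found a similar threshold
for memoryless, translation-invariant linear height feedback. When
$\cot\theta+C^{-1}$ is large, we also found a Reynolds number at which a 2-D wave
escapes every control in the linearised equations.

The two reduced models studied by \citet{Thompson} cannot detect this obstruction.
In their dispersion relations the gain is multiplied by $1+2ikR/3$ for the Benney
equation, and by $1+2R\lambda/5+18ikR/35$ for the weighted-residual equations. The
first factor never vanishes, and the second vanishes only at a stable value, with
$\Re\lambda=-5/(2R)$. The corresponding Navier--Stokes factor is $\psi_1'(0)$,
which has an unstable zero for long waves when $k_xR$ is large.

Our results have limitations. They do not exclude local stabilisation on a fixed
finite wall or periodic cell, although they bound the overshoot from below. Nor do
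they exclude nonlinear strategies that keep a disturbance small pointwise while
its Sobolev norm becomes large.

We have also not evaluated $K$. Summing truncated Taylor series for $f_0$ and
$f_1$, without error bounds, indicates that \eqref{unc} has a solution at $k=0$
with $\Lambda\approx65$, $G\approx0.044$ and $c\approx1.14+0.07i$. On shallow
slopes this would give uncontrollable waves from about $R=45\cot\theta$ onwards.
That estimate is not proved and is not used above, but it suggests that the limit
lies within reach of simulation and experiment.

Finally, the proof points to a possible remedy. The adjoint wave exerts no normal
stress on the wall, but it does exert a shear stress, because $g''(0)=1$. A
streamwise wall velocity $u_w$ would add the term $\int u_wE_x\dd x\dd z$ to
$\ell'$. Slots inclined to the wall can therefore act on the wave constructed
here, and it would be of interest to determine how far they can extend the range
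of stabilisation.

\appendix

\section{Asymptotics of the long-wave solutions}
\label{app}

Here we prove Lemma~\ref{lem:asym}. The link between \eqref{third} with $b=0$ and
the harmonic oscillator is due to \citet{DeAnna}. We use a variant that includes
the pressure term and is uniform in $\mu$. All limits are taken along
$\arg s=-\pi/8$, uniformly for $\mu\in\mathcal D$.

We need one elementary rule. Let $\phi(s,\mu)$ be continuous, and let $\sigma$,
$\nu$ and $A$ be continuous functions of $\mu$ with $\Re(\nu e^{-i\pi/4})>0$. Then
\begin{equation}
\label{rule}
\phi=s^\sigma e^{\nu s^2/2}[A+o(1)]\quad\Longrightarrow\quad
\int_0^s\phi=s^{\sigma-1}e^{\nu s^2/2}\Big[\frac A\nu+o(1)\Big].
\end{equation}
To see this, subtract from $\phi$ the derivative of
$(A/\nu)s^{\sigma-1}e^{\nu s^2/2}$ for $|s|\ge1$. The difference is
$o(|s^\sigma e^{\nu s^2/2}|)$. The integral of $|s^\sigma e^{\nu s^2/2}|$ along the
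ray, starting from $|s|=1$, is $O(|s^{\sigma-1}e^{\nu s^2/2}|)$, and any bounded
part of the ray contributes $O(1)$.

Write $f=f_b$ and $W=\mu f''-sf'+2f$. Equation \eqref{third} and its derivative
give
\begin{equation}
\label{weber}
W''=\mu f''''-sf'''=(s^2-\mu)W-bs,\qquad W(0)=0,\qquad
W'(0)=(1-\mu^2)f'(0)+\mu b .
\end{equation}
We solve this problem by superposing Gaussians. For $-1<\tau<1$ let
$\omega(\tau)=(1-\tau)^{(\mu-1)/4}(1+\tau)^{-(\mu+1)/4}$. This function is
integrable and satisfies $2(\tau^2-1)\omega'=(\mu-\tau)\omega$, from which
\[
(\partial_s^2-s^2+\mu)\big[s\,e^{\tau s^2/2}\omega\big]
=\partial_\tau\big[2(\tau^2-1)\,s\,e^{\tau s^2/2}\omega\big].
\]
The bracket on the right vanishes at $\tau=\pm1$. Hence the functions
\[
I_+(s)=s\int_0^1e^{\tau s^2/2}\omega\dd\tau,\qquad
I_-(s)=s\int_{-1}^0e^{\tau s^2/2}\omega\dd\tau
\]
satisfy $I_\pm''-(s^2-\mu)I_\pm=\pm2s$ and $I_\pm(0)=0$. Their initial slopes
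$\omega_\pm=I_\pm'(0)$ add up to a beta integral,
\[
\omega_++\omega_-=\frac{\sqrt2}{\Gamma(3/2)}\,
\Gamma\Big(\frac{3+\mu}4\Big)\Gamma\Big(\frac{3-\mu}4\Big)\ne0 .
\]
By uniqueness for \eqref{weber},
\[
W=\frac{W'(0)-b\,\omega_-/2}{\omega_++\omega_-}\,(I_++I_-)+\frac b2\,I_- .
\]

Since $\Re s^2>0$, we have $I_-=O(|s|)$. In $I_+$ we put $\tau=1-t$ and use
$\omega=2^{-(\mu+1)/4}t^{(\mu-1)/4}[1+O(t)]$. Extending the integral of the leading
term to $t=\infty$ gives
\[
I_+=\sqrt2\;\Gamma\Big(\frac{3+\mu}4\Big)\,sS\,\big[1+O(|s|^{-2})\big].
\]
Consequently
\begin{equation}
\label{W_asym}
W=sS\,[\mathcal A_b+o(1)],\qquad
\mathcal A_b(\mu)=\frac{\sqrt\pi}{2}\,
\frac{W'(0)-b\,\omega_-/2}{\Gamma\big((3-\mu)/4\big)} .
\end{equation}

It remains to recover $f$. By \eqref{weber} and \eqref{W_asym},
\[
\mu\big(e^{-s^2/(2\mu)}f'''\big)'=e^{-s^2/(2\mu)}W''
=s^{3-(\mu+3)/2}e^{\nu s^2/2}[\mathcal A_b+o(1)],\qquad \nu=1-\frac1\mu .
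\]
On $\mathcal D$ we have $|\nu-2|\le\frac13$, so \eqref{rule} applies. It yields
$f'''=s^2S\,[a_b+o(1)]$, where $a_b=\mathcal A_b/(\mu-1)$ is holomorphic near
$\mathcal D$. Three more applications of \eqref{rule}, now with $\nu=1$, give
$f''=sS\,[a_b+o(1)]$ and then the stated formulae for $f'$ and $f$.

For $b=0$ we have $W'(0)=1-\mu^2$, which gives the formula for $a_0$. For $b=1$
and $\mu=-1$ we have $W'(0)=-1$ and $\omega_-=2(\sqrt2-1)$. Hence
$\mathcal A_1(-1)=-\sqrt{\pi/2}$ and $a_1(-1)=\sqrt{\pi/8}$. \hfill$\square$

\end{document}
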